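# A Short Convergence Proof for Simulated Annealing Falsification of Safety Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unsafe trajectories of a hybrid automaton can be sought by running Simulated Annealing (SA) on a discontinuous, lexicographically ordered robustness function. Abbas and Fainekos showed that the robustness of the SA state converges in probability to its minimum. Their theorem concerns deterministic, non-Zeno automata that satisfy the hybrid basic conditions. It requires a proposal density bounded below, temperatures tending to zero in probability, and a minimizer whose location sequence is shared by a set of positive measure in each of its neighborhoods. We give a short, self-contained proof based on one pathwise inequality, and we make explicit two modeling conventions that the statement needs. The proof uses neither compactness of the search space nor continuity of the proposal kernel. It also yields a finite-time guarantee at low temperature.

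## I. INTRODUCTION

Falsification looks for a trajectory of a system that violates a safety requirement. In [2], each trajectory of a hybrid automaton is scored by a pair, consisting of a discrete and a continuous distance to the unsafe set, and the score is minimized by a vector version of SA. Abbas and Fainekos [1, Thm. 3] proved that this algorithm converges in probability to the minimum.

Their proof adapts Bélisle's argument for continuous scalar objectives [3]. A run can fail by missing a near-optimal set, by leaving it for a thin layer around it, or by leaving it for a point beyond that layer. Each event has its own lemma. The layer is controlled by Dini's theorem, which calls for a compact search space and a continuous kernel. Some of the steps are referred to [3], and the dependence of trajectories on their initial state is taken from [4].

Other analyses treat scalar objectives. Ghate and Smith [5] allow random acceptance probabilities, and Tarłowski [6] uses Lyapunov functions, both for continuous objectives. The closest argument to ours is that of Gerber and Bornn [7, Lemmas 4 and 5], [8, Thm. 1]. They bound the deterioration that SA can accept at each step, as in threshold accepting [9], and add these bounds over the whole future. This gives almost sure convergence when the temperatures satisfy $\sum_n\tau_n\log n<\infty$. It does not cover the arbitrarily slow cooling allowed in [1].

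In this paper, we add the random thresholds over a window of fixed length only. When their sum is small, the last state is nearly as good as *every* candidate proposed in the window. What remains is the classical estimate for random search to hit a set of positive measure [10], which is also the first of Bélisle's three steps. No exit probability has to be estimated, so the layer and Dini's theorem disappear, together with two hypotheses of [1].

We also prove the one fact about hybrid trajectories that is needed, using a deterministic version of the compactness argument of Goebel and Teel [11]. The only outside result invoked is the Arzelà–Ascoli theorem.

*Notation.* We write $\mu$ for Lebesgue measure, $B_\delta(x)$ for an open Euclidean ball, and $d_Z$ for the distance to a set $Z$. Pairs in $\mathbb Z\times\mathbb R$ are always compared lexicographically: $(k,r)\le(k',r')$ if $k<k'$, or if $k=k'$ and $r\le r'$. This order is total and invariant under translation.

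## II. PROBLEM FORMULATION

### A. Hybrid automata and robustness

We describe the automaton as in [1, Appendix]. A state is a pair $(\ell,x)\in L\times\mathbb R^d\subset\mathbb R^{d+1}$, where $L\subset\mathbb N$ is the set of locations. The invariants make up the flow set $C$, on which the vector field is $F(\ell,x)=(0,\mathit{Flow}(\ell,x))$. The guards make up the jump set $J$, on which a map $G$ gives the new location and the reset continuous state.

It is convenient to parametrize each period of flow by $[0,1]$. An *arc* consists of a duration $t\ge0$ and a continuous path $z:[0,1]\to L\times\mathbb R^d$. If $t=0$, the path is constant. If $t>0$, then for all $s\in[0,1]$,

$$z(s)\in C,\qquad z(s)=z(0)+t\int_0^sF(z(\sigma))\,d\sigma. \tag{1}$$

An *execution* is a finite sequence of arcs $(t_j,z_j)$ in which consecutive arcs are joined by jumps:

$$z_j(1)\in J,\qquad z_{j+1}(0)=G(z_j(1)). \tag{2}$$

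Its duration is $\sum_jt_j$. Stopping it at one of its points, and reparametrizing the last arc, gives an *initial piece*.

Fix a horizon $T<\infty$, an initial location $\ell_0$, and a Borel set $\mathcal D\subset\mathbb R^d$ of initial continuous states. As in [1], the automaton is deterministic and non-Zeno, and its trajectories exist up to the horizon. Precisely, each $x\in\mathcal D$ has an execution $\eta_x$ of duration $T$ starting at $(\ell_0,x)$, and every execution from $(\ell_0,x)$ of duration at most $T$ is an initial piece of $\eta_x$.

Let $loc(x)$ list the locations of the arcs of $\eta_x$, one entry per arc. The level sets of $loc$ are the *parts* of $\mathcal D$. The wording of [1] admits looser readings of determinism and of $loc$. The Appendix shows that the theorem is false under either of them.

*Definition 1 (Robustness [1], [2]):* Let the unsafe set $\mathcal U$ lie in location $\ell_{\mathcal U}$. The integer $k(x)$ is the least distance from an entry of $loc(x)$ to $\ell_{\mathcal U}$ in the graph of the automaton. The target $Z$ is $\mathcal U$ if $k(x)=0$. Otherwise it is the first guard on a path realizing $k(x)$, with ties broken by a fixed rule. The number $r(x)$ is the minimum of $d_Z$ over the continuous states of $\eta_x$. The *robustness* is $V(x)=(k(x),r(x))$.

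Note that $k$ and $Z$ are constant on each part. The problem is to minimize $V$ over $\mathcal D$.

### B. Dependence on the initial state

The conditions for accurate simulation in [1, Appendix] are the hybrid basic conditions. They ask for closed flow and jump sets, and for outer semicontinuous, locally bounded flow and jump maps. A single-valued map with these two properties is continuous. Keeping the label from [1], we therefore have:

- **C8.** $C$ and $J$ are closed, $F$ is continuous on $C$, and $G$ is continuous on $J$.

*Proposition 1:* Under C8, the restriction of $V$ to each part is continuous, and $V$ is Borel on $\mathcal D$.

*Proof:* Say that executions converge if they have the same number of arcs, the durations of the arcs converge, and their paths converge uniformly. Let $p_n\to p$ in $\mathcal D$. We claim:

$(*)$ A subsequence of $(\eta_{p_n})$ converges to an initial piece of $\eta_p$ of duration $T$.

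Let $\eta_p$ have $N$ jumps, and let $B\subset\mathbb R^{d+1}$ be an open ball containing $\eta_p$ and all the points $(\ell_0,p_n)$. Stop $\eta_{p_n}$ as soon as it is outside $B$ or has made $N+1$ jumps, if either happens. The stopped executions lie in the compact set $K=\overline B\cup G(J\cap\overline B)$. If $M$ bounds $\|F\|$ on $C\cap K$, then each of their arcs, of duration $t\le T$, has a $tM$-Lipschitz path. By Arzelà–Ascoli, a subsequence converges.

By C8, relations (1) and (2) pass to the limit, while an arc whose duration tends to zero has a constant limit. The limit is thus an execution from $(\ell_0,p)$ of duration at most $T$, hence an initial piece of $\eta_p$. In particular, it has at most $N$ jumps and ends in $B$. The same holds for all late terms of the subsequence, so these were never stopped and have duration $T$. This proves $(*)$.

If all $p_n$ lie in the part of $p$, the limit has $N$ jumps and duration $T$, so it is all of $\eta_p$. Since $k$ and $Z$ are fixed and $d_Z$ is 1-Lipschitz, $V(p_n)\to V(p)$ along the subsequence. Every sequence tending to $p$ in the part has such a subsequence, which gives continuity.

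Finally, locations are integers, so $(*)$ shows that $loc(p')$ is a prefix of $loc(p)$ for all $p'\in\mathcal D$ near $p$. For each list $\lambda$, the set $\{x: loc(x)\text{ is a prefix of }\lambda\}$ is therefore open in $\mathcal D$. Each of the countably many parts is a difference of two such sets, so $V$ is Borel. ∎

## III. SIMULATED ANNEALING

### A. The vector algorithm

Vector SA starts from a state $x_0\in\mathcal D$ and a temperature $\tau_0>0$. Later temperatures $\tau_n>0$ may be random and may depend on the history. Given the history up to step $n$, the algorithm draws a candidate $y_{n+1}$ from a Markov kernel $R(x_n,\cdot)$ on $\mathcal D$, and an independent uniform number $u_n\in(0,1)$. Put

$$\Delta_n=\begin{cases}k(y_{n+1})-k(x_n)&\text{if }k(y_{n+1})\ne k(x_n),\\ r(y_{n+1})-r(x_n)&\text{otherwise.}\end{cases}$$

The candidate is accepted, so that $x_{n+1}=y_{n+1}$, when $u_n\le\exp(-\Delta_n/\tau_n)$. Otherwise $x_{n+1}=x_n$. This is the acceptance event of [1, Sec. III-B]. Taking logarithms, it reads

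$$\Delta_n\le w_n,\qquad\text{where } w_n=\tau_n\log(1/u_n)>0. \tag{3}$$

### B. Conditions for convergence

Besides C8, we use the following conditions of [1].

- **C2.** $V$ attains its minimum $V_*=(k_*,r_*)$ at a point $x_*\in\mathcal D$.
- **C4.** The measures $R(x,\cdot)$ have Lebesgue densities that are bounded below on $\mathcal D$ by a common constant $c>0$.
- **C6.** From any $(x_0,\tau_0)$, $\tau_n\to0$ in probability.
- **C7.** The part $S_*$ containing $x_*$ satisfies $\mu(S_*\cap B_\delta(x_*))>0$ for all $\delta>0$.

The theorem in [1] also assumes that $\mathcal D$ is compact (C1) and that $R(x,A)$ is continuous in $x$ for open $A$ (C5). We need neither.

For $\epsilon>0$, let

$$\mathcal D_\epsilon=\{x\in\mathcal D: V(x)\le V_*+(0,\epsilon)\}.$$

Its elements are the points with $k(x)=k_*$ and $r_*\le r(x)\le r_*+\epsilon$.

*Lemma 1:* Under C2, C7 and C8, $\mu(\mathcal D_\epsilon)>0$ for every $\epsilon>0$.

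*Proof:* By Proposition 1, $\mathcal D_\epsilon$ is Borel and contains $S_*\cap B_\delta(x_*)$ for some $\delta>0$. Apply C7. ∎

## IV. CONVERGENCE FOR THE VECTOR OBJECTIVE

The following statement contains [1, Thm. 3]. When there is a single location, $k$ is identically zero, and we recover [1, Thm. 2] on traditional SA.

*Theorem 1:* For an automaton as in Section II-A, assume C2, C4 and C6–C8. Then, from any $(x_0,\tau_0)$, the states of vector SA satisfy $V(x_n)\to V_*$ in probability.

The proof rests on one inequality, which holds for every realization of the algorithm. For $n\ge0$ and $m\ge1$, write

$$W_{n,m}=w_n+\dots+w_{n+m-1}.$$

*Lemma 2:* If $W_{n,m}<1$, then

$$V(x_{n+m})\le V(y_i)+(0,W_{n,m})\qquad\text{for all } n<i\le n+m.$$

### A. Proof of Lemma 2

A candidate is rejected only when it is worse than the current state, so $V(x_i)\le V(y_i)$.

Now let $i\le j<n+m$. Since $w_j<1$, rule (3) rejects any candidate that raises the integer $k$. It accepts a candidate with the same $k$ only if $r$ rises by at most $w_j$. Hence

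$$V(x_{j+1})\le V(x_j)+(0,w_j).$$

Chaining these inequalities proves the lemma. ∎

### B. Proof of Theorem 1

Fix $0<\epsilon<1$. By C4 and Lemma 1, each candidate lies in $\mathcal D_\epsilon$ with conditional probability at least $a=c\,\mu(\mathcal D_\epsilon)>0$, whatever the history. So $y_{n+1},\dots,y_{n+m}$ all miss $\mathcal D_\epsilon$ with probability at most $(1-a)^m$.

If one of them lies in $\mathcal D_\epsilon$ and $W_{n,m}\le\epsilon$, then $x_{n+m}\in\mathcal D_{2\epsilon}$ by Lemma 2. Therefore

$$\Pr[x_{n+m}\notin\mathcal D_{2\epsilon}]\le(1-a)^m+\Pr[W_{n,m}>\epsilon]. \tag{4}$$

The law of $\log(1/u_n)$ does not depend on $n$, so C6 gives $w_n\to0$ in probability. For fixed $m$, the last term of (4) thus tends to zero as $n\to\infty$, and

$$\limsup_{n\to\infty}\Pr[x_n\notin\mathcal D_{2\epsilon}]\le(1-a)^m.$$

Letting $m\to\infty$ completes the proof. ∎

*Remark 1:* The automaton entered this section only through Lemma 1 and the measurability of $V$. Under C2, C4 and C6, convergence therefore holds for any Borel $V:\mathcal D\to\mathbb Z\times\mathbb R$ with $\mu(\mathcal D_\epsilon)>0$ for all $\epsilon>0$. This condition is also necessary for convergence from every initial state. Indeed, if $\mu(\mathcal D_\epsilon)=0$, then by C4 a run started outside $\mathcal D_\epsilon$ almost surely never enters it.

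## V. PRACTICAL CONSIDERATIONS

For scalar objectives, Lecchini-Visintini, Lygeros and Maciejowski [12] give finite-time guarantees of the following form: with high probability, at most a fraction $\alpha$ of the domain improves on the current state by more than $\epsilon$. An analogue for vector SA is posed as future work in [1, Sec. VI]. Lemma 2 provides one when the temperature is low enough.

*Corollary 1:* Assume C4 and C8, and put $\gamma=c\,\mu(\mathcal D)\in(0,1]$. Given $\epsilon,\alpha,\delta\in(0,1)$, let

$$m=\left\lceil\frac{\log(2/\delta)}{\gamma\alpha}\right\rceil,\qquad\theta=\frac{\epsilon}{m\log(2m/\delta)}.$$

If $\tau_n,\dots,\tau_{n+m-1}\le\theta$ almost surely, then with probability at least $1-\delta$,

$$\mu\{y\in\mathcal D:V(y)+(0,\epsilon)<V(x_{n+m})\}\le\alpha\,\mu(\mathcal D). \tag{5}$$

*Proof:* Since $r\ge0$, the real function $g=k+r/(1+r)$ orders the points of $\mathcal D$ exactly as $V$ does. Choose a quantile $q$ with

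$$\mu\{g<q\}\le\alpha\,\mu(\mathcal D)\le\mu\{g\le q\}.$$

The candidates $y_{n+1},\dots,y_{n+m}$ all miss $\{g\le q\}$ with probability at most $(1-\gamma\alpha)^m\le\delta/2$. A union bound gives $\Pr[W_{n,m}>\epsilon]\le me^{-\epsilon/(m\theta)}=\delta/2$.

Outside these two events, Lemma 2 gives a candidate $y_i$ with $g(y_i)\le q$ and $V(x_{n+m})\le V(y_i)+(0,\epsilon)$. Every $y$ in the set in (5) then has $V(y)<V(y_i)$, and so $g(y)<q$. ∎

The bound compares SA with random search. It does not show that accepting uphill moves speeds up falsification.

## VI. CONCLUSIONS

At low temperature, vector SA nearly retains the best value among its recent candidates. Together with the continuity of the robustness on each part, this proves the convergence theorem of [1] for the automata of Section II-A under C2, C4 and C6–C8. The argument depends on the global lower bound in C4, and it does not address samplers that only make local moves.

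## VII. APPENDIX

This section justifies the two conventions of Section II-A and is not used in the proofs. In both examples, $\mathcal D=[0,1]$ and $\ell_0=0$, and C1, C2, C7 and C8 hold under the looser reading. In both, $\mathcal D_\epsilon$ is a single point for $\epsilon<2$, so convergence fails by Remark 1.

**The list of locations.** In [1], $loc(x)$ is said to have "no repetitions". We read this as one entry for each stay between jumps. Suppose instead that repeated entries are deleted, which makes the parts larger.

Theorem 1 still holds if $\eta_{x_*}$ does not jump at exactly time $T$. In that case the only initial piece of $\eta_{x_*}$ of duration $T$ is $\eta_{x_*}$ itself. Claim $(*)$ then gives continuity of $V$ at $x_*$ along the larger part, and Lemma 1 follows as before.

With a jump at time $T$, the statement can fail. Take $T=2$ and two locations with flow $\dot x=1$ and invariants $\mathit{Inv}(0)=[0,2]\cup[5,\infty)$ and $\mathit{Inv}(1)=[2,3]$. Let the only jumps be $(0,2)\mapsto(1,2)$ and $(1,3)\mapsto(0,5)$, and let $\mathcal U=\{5\}$ in location $0$. After deletion, every list is $(0,1)$, so $\mathcal D$ is a single part. Yet $V(1)=(0,0)$, while $V(x)=(0,3-x)$ for $x<1$.

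**Determinism.** We take determinism to mean uniqueness of executions. This is also what is needed to derive Proposition 1 of [1] from the theorem of [4] quoted there. It is not enough to select one of several executions by giving priority to jumps.

Take $T=3$ and both invariants equal to $\mathbb R$, with $\dot x=1$ in location $0$ and $\dot x=0$ in location $1$. Let the only jumps be $(0,0)\mapsto(1,5)$ and $(0,2)\mapsto(1,7)$, and let $\mathcal U=\{5\}$ in location $1$. If jumps have priority, every list is again $(0,1)$. Yet $V(0)=(0,0)$, while $V(x)=(0,2)$ for $x>0$.
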